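\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Bs}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Fast Encoding Algorithms for Binary Goppa Codes and Alternant Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that almost all binary irreducible Goppa codes of length $n$ and degree $t\le n^{1-\varepsilon}$ can be encoded with $O(n\log t)$ field operations. Here $\varepsilon>0$ is fixed, the support is any set containing a constant fraction of the field, and tables depending on the code are precomputed in polynomial time. On the same supports, almost all binary alternant codes with $r\le n/(\log n)^{\omega(1)}$ checks over the extension field can be encoded with $n^{1+o(1)}$ operations. Both encoders map onto the whole code and can be inverted at the same cost, but they are only partly systematic. In addition, a known block Krylov technique is shown to give a systematic encoder of complexity $\tilde O(n+(n-k)^{3/2})$ for every binary $(n,k)$ alternant code defined by a field of polynomial size. The standard encoders are quadratic in $n-k$, up to logarithmic factors.
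\end{abstract}

\begin{IEEEkeywords}
Goppa codes, alternant codes, encoding algorithms, fast Fourier transform, subfield subcodes
\end{IEEEkeywords}

\section{Introduction}

Alternant codes are the subfield subcodes of generalized Reed--Solomon (GRS) codes. They include the BCH codes and the Goppa codes. Irreducible Goppa codes attain the Gilbert--Varshamov bound \cite[Ch.~12]{MS} and underlie the McEliece cryptosystem. Any decoder for a GRS code also decodes its subfield subcode, so alternant codes can be decoded in near-linear time. Decoders based on additive fast Fourier transforms (FFTs) appear in \cite{McBits,THPC}. In particular, Tang, Han, Pei, and Chen \cite{THPC} decode a code with $r$ checks in $O(n\log r+r\log^2r)$ field operations when the support contains more than half of the field.

An encoder does not pass to a subfield subcode in this way. The usual encoder multiplies by a dense $k\times(n-k)$ binary matrix. One can instead compute a syndrome by FFT and multiply by a dense $(n-k)\times(n-k)$ matrix, which is near-linear only for redundancy up to about $\sqrt n$. Fast encoders are available for families with large automorphism groups, such as BCH, quasi-cyclic \cite{BCGO}, and quasi-dyadic \cite{MB} codes. We know of no earlier subquadratic encoder for general Goppa codes.

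An encoding procedure for Goppa codes of complexity $O(n\log k)$ is stated in \cite[Sec.~V]{THPC}, but its output is not binary in general. The procedure extends $k$ message bits linearly to a word of an $(n,k)$ GRS code. If all outputs were binary, they would form a binary linear code of dimension $k$ and distance $n-k+1$, and no such code exists for $2\le k\le n-2$. This does not affect the decoder of \cite{THPC}. It does leave open whether Goppa codes can be encoded as fast as they can be decoded.

In this paper, we prove that almost all of them can, when the Goppa polynomial is irreducible of degree $t\le n^{1-\varepsilon}$ and the support is dense. The main task is to produce a binary word with a prescribed syndrome. We obtain it as the trace of a word over the extension field whose conjugate syndromes nearly all vanish. To keep them zero, we use polynomials whose exponents have zeros in a few prescribed binary digits. The space of such polynomials is large, yet its product with each conjugate of the check space has small dimension. Hence one precomputed vector, which we call a \emph{mask}, serves the whole space. Encoding then reduces to a few FFTs and pointwise products with masks.

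Our contributions are as follows.
\begin{enumerate}
\item For every dense support and all but an exponentially small fraction of the column multipliers, we encode the alternant code with $r$ checks in $n(\log n)^{O(\log n/\log(n/r))}$ operations. This holds for $r$ up to a small constant times $n/\log^2n$ (Theorem~\ref{thm:alt}).
\item For every dense support in $GF(q)$ and every $2\le t\le n^{1-\varepsilon}$, we encode the Goppa code in $O(n\log t)$ operations. At most $q^{t/2+2}$ of the roughly $q^t/t$ irreducible Goppa polynomials are excluded (Theorem~\ref{thm:goppa}).
\item For every alternant code defined by a field of polynomial size, we obtain a systematic encoder of complexity $\tilde O(n+(n-k)^{3/2})$ (Theorem~\ref{thm:all}).
\end{enumerate}

The third result is an application of the block projections of Eberly, Giesbrecht, Giorgi, Storjohann, and Villard \cite{E06,E07}. It is near-linear up to redundancy $n^{2/3}$. The first two results go past that point by using the structure of the codes. The closest ideas that we know are in fast multivariate interpolation with precomputation, due to Neiger, Rosenkilde, and Solomatov \cite{NRS} and to van der Hoeven and Lecerf \cite{HL}. Those works also trade slack in the degrees for speed, for generic points. All our results are asymptotic, and the constants in the first two are large. At rates bounded away from one, as in the McEliece cryptosystem, we prove only the third bound.

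Section~\ref{sec:pre} fixes the notation and the cost model. Section~\ref{sec:syn} introduces conjugate syndromes and reduces encoding to inverting the syndrome map. Section~\ref{sec:alt} gives the algorithm for alternant codes, and Section~\ref{sec:goppa} gives the one for irreducible Goppa codes. Section~\ref{sec:all} treats arbitrary alternant codes and compares the complexities. Section~\ref{sec:con} concludes with open issues.

\section{Preliminary}\label{sec:pre}

Throughout, $q=2^m$, $\F=GF(q)$, and $\Tr:\F\to\F_2$ is the trace. Logarithms are to base $2$, and $\tilde O$ hides factors polylogarithmic in $n$. Traces and products of vectors are taken componentwise.

\subsection{Alternant Codes and Goppa Codes}

Let $\Ls\subseteq\F$ be a set of $n$ elements, called the support. Vectors are indexed by $\Ls$. A vector indexed by a subset of $\F$ is extended by zeros when needed. For $1\le r<n$ and $\mathbf y\in(\F^*)^{\Ls}$, the alternant code $\mathcal A_r(\Ls,\mathbf y)$ consists of all $\mathbf c\in\F_2^{\Ls}$ such that
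\begin{equation}\label{eq:alt}
\sum_{\alpha\in\Ls}c_\alpha y_\alpha\alpha^j=0,\qquad 0\le j<r.
\end{equation}

Let $G(x)\in\F[x]$ be monic and irreducible of degree $t\ge2$. Let $\gamma$ be the class of $x$ in the field $\E=\F[x]/(G(x))$. The Goppa code $\Gamma(\Ls,G)$ consists of all $\mathbf c\in\F_2^{\Ls}$ such that
\begin{equation}\label{eq:goppa}
\sum_{\alpha\in\Ls}\frac{c_\alpha}{\gamma+\alpha}=0.
\end{equation}
In either case, $H$ denotes the $\F_2$-linear map from $\mathbf c$ to its syndrome, that is, to the left side of \eqref{eq:alt} or \eqref{eq:goppa}. The syndrome has $mr$ or $mt$ bits, respectively.

In Sections~\ref{sec:alt} and~\ref{sec:goppa}, we fix a constant $0<\delta\le1/2$ and assume that the support is \emph{dense}, meaning $n\ge2\delta q$. The assumption of \cite{THPC} is covered by any $\delta\le1/4$. We also fix an arbitrary set $P\subseteq\Ls$ with $|P|=\lceil\delta q\rceil$.

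\subsection{Cost Model and Fast Transforms}

An \emph{encoder} for a binary code of dimension $k$ is a linear bijection from $\F_2^k$ onto the code. An \emph{operation} is an arithmetic operation in $\F$ or a bit operation. Field elements are stored as $m$-bit vectors. Tables that depend only on the code are precomputed, as a generator matrix would be. All tables below can be found in expected time polynomial in $n$ and $m$. The encoders themselves are deterministic.

We use the following known results.
\begin{itemize}
\item[(F1)] For $2\le d\le q$, a polynomial of degree less than $d$ can be evaluated on all of $\F$ in $O(q\log d+d\log^2d)$ operations. One converts it to the Lin--Chung--Han basis and applies the FFT on cosets \cite{LCH,LAHC}. By transposition \cite{BLS}, the sums $\sum_{\alpha\in\F}v_\alpha\alpha^j$, $0\le j<d$, can be computed within the same bound.
\item[(F2)] For $N$ arbitrary distinct points $\alpha$, the sums $\sum_\alpha v_\alpha\alpha^j$, $0\le j<N$, can be computed in $N\log^{O(1)}N$ operations \cite{BLS}.
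\item[(F3)] For $f,h\in\F[x]$ of degree less than $t$, the composition $f(h(x))\bmod G(x)$ can be computed in $t^{1+o(1)}m^{O(1)}$ operations \cite{Umans,KU}.
\end{itemize}
The syndrome \eqref{eq:goppa} is the value at $x=\gamma$ of
\begin{equation*}
\sum_{\alpha}\frac{c_\alpha}{G(\alpha)}\,\frac{G(x)+G(\alpha)}{x+\alpha}
=\sum_{i=0}^{t-1}x^i\sum_{j=0}^{t-1-i}G_{i+j+1}\sum_\alpha\frac{c_\alpha\alpha^j}{G(\alpha)},
\end{equation*}
where $G_i$ are the coefficients of $G$. This is a generalized syndrome of the kind used in \cite{THPC}. By (F1) and one polynomial multiplication, it costs $O(q\log t+t\log^2t)$ operations.

\section{Conjugate Syndromes}\label{sec:syn}

This section expresses the syndrome of a trace in terms of $m$ conjugate syndromes. It then shows that a fast right inverse of $H$ yields a fast encoder. The first lemma is the identity behind Delsarte's description of subfield subcodes \cite{Del}.

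\begin{lemma}\label{lem:trace}
Let $\mathbf v\in\F^{\Ls}$, and let $h$ map $\Ls$ to a finite extension of $\F$. Then
\begin{equation*}
\sum_\alpha\Tr(v_\alpha)h(\alpha)=\sum_{a=0}^{m-1}\Big(\sum_\alpha v_\alpha h(\alpha)^{2^a}\Big)^{2^{-a}}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Taking $2^a$-th roots is a field automorphism, and $\Tr(v)=\sum_{a=0}^{m-1}v^{2^{-a}}$ for $v\in\F$.
\end{IEEEproof}

We call the inner sum the $a$-th \emph{conjugate syndrome} of $\mathbf v$. Conjugation rotates the binary digits of exponents. For $0\le e<q$ and $0\le a<m$, write $e=e'+2^ae''$ with $0\le e'<2^a$, and put $\rot_a(e)=e''+2^{m-a}e'$. Then $0\le\rot_a(e)<q$ and, with $0^0=1$,
\begin{equation}\label{eq:rot}
\alpha^e=(\alpha^{2^a})^{\rot_a(e)}\qquad\text{for all }\alpha\in\F.
\end{equation}

Our right inverses will use many more than $n-k$ positions. The next lemma shows that no rate is lost because of this. It adapts a standard manipulation of stably free modules; see \cite[Ch.~I]{Lam}.

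\begin{lemma}\label{lem:enc}
Let $H:\F_2^{\Ls}\to\F_2^N$ and $R:\F_2^N\to\F_2^P$ be linear maps with $\rank(HR+I)\le d$. Assume that $|\Ls\setminus P|\ge N+d$. Then $\ker H$ has an encoder that uses two applications of $H$, one application of $R$, and $O((d+1)n)$ bit operations. Its inverse satisfies the same bound. All but at most $|P|+d$ message bits appear unchanged in the codeword.
\end{lemma}
\begin{IEEEproof}
Let $Y$ be the image of $H$, and let $Y_0=\ker(HR+I)$. Then $Y_0\subseteq Y$, and $Y_0$ has codimension at most $d$ in $\F_2^N$. Choose at most $d$ unit vectors $\mathbf e_i$ whose images under $H$ form a basis of $Y/Y_0$. Add their positions to $P$ to obtain $P^+$. Each $\mathbf s\in Y$ has a unique decomposition $\mathbf s=\mathbf s_0+\sum_i\xi_iH\mathbf e_i$ with $\mathbf s_0\in Y_0$, which can be found in $O(dN)$ bit operations. Put
\begin{equation*}
R^+\mathbf s=R\mathbf s_0+\sum_i\xi_i\mathbf e_i.
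\end{equation*}
Then $HR^+\mathbf s=\mathbf s$, and $R^+\mathbf s$ is supported on $P^+$.

Choose $J\subseteq\Ls\setminus P^+$ with $|J|=\dim Y$. Let $\iota:Y\to\F_2^J$ be the bijection that copies an information set of $Y$ to the positions $J$. Its inverse restores at most $d$ coordinates and costs $O((d+1)N)$ bit operations. Note that $|\Ls\setminus J|=\dim\ker H$. For a message $\mathbf u\in\F_2^{\Ls\setminus J}$, define
\begin{equation}\label{eq:enc}
\mathbf s=H\mathbf u,\qquad \mathbf c=\mathbf u+\iota\mathbf s+R^+(\mathbf s+H\iota\mathbf s).
\end{equation}
Then $H\mathbf c=\mathbf s+H\iota\mathbf s+(\mathbf s+H\iota\mathbf s)=0$. The restriction of $\mathbf c$ to $J$ is $\iota\mathbf s$. This determines $\mathbf s$, and \eqref{eq:enc} then gives $\mathbf u$. The map is therefore injective, and it is onto $\ker H$ by dimension. Finally, $\mathbf c$ agrees with $\mathbf u$ outside $J\cup P^+$.
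\end{IEEEproof}

\section{Proposed Encoding Algorithm}\label{sec:alt}

This section constructs a right inverse of $H$ for $\mathcal A_r(\Ls,\mathbf y)$. We assume $r\le\delta q/(16m^2)$ and put
\begin{equation*}
g=\lceil\log(8m^2/\delta)\rceil,\qquad \kappa=\lfloor\log(q/r)\rfloor,\qquad b=\lfloor\kappa/g\rfloor.
\end{equation*}
Then $g\le\kappa\le m$ and $b\ge1$.

\subsection{Splitting the Exponents}

Let $B$ be the set of multiples of $b$ in $\{0,\dots,m-1\}$. Let $T$ be the set of integers in $[0,r)$ whose binary digits in the positions $B$ are zero. Let $E$ be the set of integers in $[0,r)$ whose digits outside $B$ are zero. Every integer in $[0,r)$ is uniquely a sum $e+i$ with $e\in E$ and $i\in T$. Since $b\ge\kappa/(2g)$,
\begin{equation}\label{eq:E}
|E|\le2^{\lceil m/b\rceil}\le2^{2gm/\kappa+1}=m^{O(m/\kappa)}.
\end{equation}

Let $V_0$ be the space of polynomials over $\F$ of degree less than $2r$. For $1\le a<m$, let $V_a$ be the $\F$-span of the functions
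\begin{equation*}
\alpha\mapsto\alpha^{j2^a+i},\qquad 0\le j<r,\quad i\in T,
\end{equation*}
on $\F$. There can be far more than $q$ pairs $(j,i)$, but the span is small.

\begin{lemma}\label{lem:dim}
For $0\le a<m$, we have $\dim V_a\le2q/2^g$.
\end{lemma}
\begin{IEEEproof}
For $a=0$, use $r\le2^{m-\kappa}$ and $\kappa\ge g$. Let $a\ge1$ and $\beta=\alpha^{2^a}$. By \eqref{eq:rot}, the spanning functions are $\beta^{j+\rot_a(i)}$. The top $\kappa$ digits of $\rot_a(i)$ are $\kappa$ cyclically consecutive digits of $i$. Any $b$ cyclically consecutive positions meet $B$, and $gb\le\kappa$. Hence at least $g$ of these digits, in fixed positions, are zero for all $i\in T$. The top $\kappa$ digits thus take at most $2^{\kappa-g}$ values. As $j<2^{m-\kappa}$, the exponents $j+\rot_a(i)$ lie in a union of $2^{\kappa-g}$ intervals of $2^{m-\kappa+1}$ integers each.
\end{IEEEproof}

\subsection{The Masks}

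Call $\mathbf y$ \emph{regular} if there is no tuple $(f_0,\dots,f_{m-1})\in V_0\times\dots\times V_{m-1}$ with $f_0\ne0$ and
\begin{equation}\label{eq:rel}
\sum_{a=0}^{m-1}y_\alpha^{2^a}f_a(\alpha)=0\qquad\text{for all }\alpha\in P.
\end{equation}
Regularity can be tested by Gaussian elimination.

\begin{lemma}\label{lem:reg}
A uniformly random $\mathbf y\in(\F^*)^{\Ls}$ is regular with probability at least $1-2^{-\delta q/2}$.
\end{lemma}
\begin{IEEEproof}
Fix a tuple with $f_0\ne0$. There are at least $|P|-2r\ge3\delta q/4$ points $\alpha\in P$ with $f_0(\alpha)\ne0$. At such a point, $\sum_af_a(\alpha)Y^{2^a}$ is a nonzero polynomial in $Y$ of degree at most $q/2$ that vanishes at $0$. It vanishes at $y_\alpha$ with probability less than $1/2$. Hence \eqref{eq:rel} has probability at most $2^{-3\delta q/4}$. By Lemma~\ref{lem:dim}, the number of tuples is at most $2^{2m^2q/2^g}\le2^{\delta q/4}$. The union bound gives the claim.
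\end{IEEEproof}

Suppose that $\mathbf y$ is regular, and restrict all vectors to $P$. Then $f\mapsto\mathbf yf$ embeds $V_0$ into $\F^P/\sum_{a\ge1}\mathbf y^{2^a}V_a$. Every linear form on $V_0$ therefore extends to this quotient. So for each $e\in E$, Gaussian elimination finds a mask $\mathbf w_e\in\F^P$ with
\begin{align}
\sum_{\alpha\in P}w_{e,\alpha}y_\alpha\alpha^l&=\begin{cases}1,&l=r-1-e,\\0,&\text{otherwise,}\end{cases}&&0\le l<2r,\label{eq:m1}\\
\sum_{\alpha\in P}w_{e,\alpha}y_\alpha^{2^a}f(\alpha)&=0,&&f\in V_a,\quad 1\le a<m.\label{eq:m2}
\end{align}

\subsection{The Algorithm and Its Complexity}

\begin{algorithm}[ht]
\caption{Binary Word with a Prescribed Syndrome}\label{alg:R}
\begin{algorithmic}[1]
\REQUIRE $\mathbf s=(s_0,\dots,s_{r-1})\in\F^r$ and the masks $\mathbf w_e$.
\ENSURE A word $R\mathbf s\in\F_2^P$ with syndrome $\mathbf s$.
\STATE For each $e\in E$, set $\tau_e(x)=\sum_{i\in T,\ e+i<r}s_{r-1-e-i}\,x^i$.
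\STATE Evaluate each $\tau_e(x)$ on $P$ by (F1).
\STATE Compute $v_\alpha=\sum_{e\in E}w_{e,\alpha}\tau_e(\alpha)$ for $\alpha\in P$.
\RETURN $\Tr(\mathbf v)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alt}
Fix $0<\delta\le1/2$. Let $|\Ls|=n\ge2\delta q$ and $1\le r\le\delta q/(16m^2)$. For all but a fraction $2^{-\delta q/2}$ of the vectors $\mathbf y\in(\F^*)^{\Ls}$, the code $\mathcal A_r(\Ls,\mathbf y)$ has an encoder that, after precomputation, takes
\begin{equation*}
n\,(\log n)^{O(\log n/\log(n/r))}
\end{equation*}
operations. Its inverse satisfies the same bound, and all but at most $\lceil\delta q\rceil$ message bits appear unchanged in the codeword.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:reg}, we may assume that $\mathbf y$ is regular. Run Algorithm~\ref{alg:R}, and fix $0\le j<r$. For $a\ge1$, the function $\tau_e(\alpha)\alpha^{j2^a}$ lies in $V_a$. So \eqref{eq:m2} gives
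\begin{equation*}
\sum_\alpha v_\alpha(y_\alpha\alpha^j)^{2^a}=0.
\end{equation*}
By \eqref{eq:m1}, only the pair $(e,i)$ with $e+i=r-1-j$ contributes to $\sum_\alpha v_\alpha y_\alpha\alpha^j$, and it contributes $s_j$. Lemma~\ref{lem:trace} now gives $HR\mathbf s=\mathbf s$.

The map $R$ is $\F_2$-linear and costs $O(|E|qm^2)$ operations, while $H$ costs $O(qm^2)$. Moreover, $|\Ls\setminus P|\ge\delta q-1\ge mr$. The theorem follows from \eqref{eq:E} and Lemma~\ref{lem:enc} with $d=0$.
\end{IEEEproof}

The bound is $\tilde O(n)$ for $r\le n^{1-\varepsilon}$, and it is $n^{1+o(1)}$ for $r\le n/(\log n)^{\omega(1)}$.

\section{Irreducible Goppa Codes}\label{sec:goppa}

Lemma~\ref{lem:reg} does not apply to Goppa codes, since their multipliers $1/G(\alpha)$ are far from independent. In this section, we construct the masks as products of multivariate polynomials. A constant number of masks will suffice.

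Fix $0<\varepsilon<1$, and assume $n^{1/3}<t\le n^{1-\varepsilon}$ until the proof of Theorem~\ref{thm:goppa}. The letters $b$ and $g$ now denote integer constants, chosen so that
\begin{equation}\label{eq:par}
\ell=2^b-1\ge2/\varepsilon,\qquad 2^g>(\ell+1)(4\ell+3)/\delta.
\end{equation}
In particular, $b<g$. We take $n$ sufficiently large in terms of $\varepsilon$ and $\delta$.

\subsection{Conjugate Syndromes and Lines}

Divide the digit positions into blocks $[a_j,a_{j+1})$, $0\le j\le\ell$, where $a_0=0$, $a_1=g$, and $a_{\ell+1}=m$. The lengths of blocks $1,\dots,\ell$ differ by at most one. Put
\begin{equation*}
Q_j=2^{a_{j+1}-a_j},\qquad D_j=Q_j/2^g,\qquad \gamma_i=\gamma^{2^i}.
\end{equation*}
Then $\prod_jQ_j=q$, $D_0=1$, and $Q_j\le2q^{1/\ell}$ for $j\ge1$.

Call $F\in\F[x_0,\dots,x_\ell]$ \emph{reduced} if $\deg_{x_j}F<Q_j$ for all $j$. For any $F$, define a vector indexed by $\F$ and $\ell+1$ polynomials in $\E[z]$ by
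\begin{align*}
\ev(F)_\alpha&=F(\alpha^{2^{a_0}},\dots,\alpha^{2^{a_\ell}}),\\
F^{(j)}(z)&=F(\gamma_{m+a_0},\dots,\gamma_{m+a_{j-1}},z,\gamma_{a_{j+1}},\dots,\gamma_{a_\ell}).
\end{align*}
Thus $F^{(j)}$ is the restriction of $F$ to a line parallel to the $j$-th axis. All these maps are ring homomorphisms. The conjugate syndromes of $\mathbf v$ are
\begin{equation*}
S_a(\mathbf v)=\sum_{\alpha\in\F}\frac{v_\alpha}{(\gamma+\alpha)^{2^a}},\qquad 0\le a<m.
\end{equation*}
The next lemma shows that one line determines all the conjugate syndromes in a block.

\begin{lemma}\label{lem:line}
Let $a_j\le a<a_{j+1}$ and $h=2^{a-a_j}$. For $p\in\E[z]$, let $\bar p$ be its remainder modulo $z^h+\gamma_a$, and put
\begin{equation*}
\lambda_a(p)=\frac{\bar p(\gamma_{m+a_j})}{\gamma_{m+a}+\gamma_a}.
\end{equation*}
Then $S_a(\ev(F))=\lambda_a(F^{(j)})$ for every reduced $F$.
\end{lemma}
\begin{IEEEproof}
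The denominator is nonzero because $\gamma\notin\F$. By linearity, let $F=\prod_ix_i^{e_i}$. Then $\ev(F)_\alpha=\alpha^e$ with $e=\sum_ie_i2^{a_i}<q$. Lagrange interpolation gives
\begin{equation*}
\sum_{\beta\in\F}\frac{\beta^l}{z+\beta}=\frac{z^l}{z^q+z},\qquad 0\le l<q.
\end{equation*}
Write $e=e'+2^ae''$ with $0\le e'<2^a$. Substituting $\beta=\alpha^{2^a}$ and using \eqref{eq:rot}, we obtain
\begin{equation*}
(\gamma_{m+a}+\gamma_a)\,S_a(\ev(F))=\gamma_a^{\rot_a(e)}=\gamma_m^{e'}\gamma_a^{e''}.
\end{equation*}
Write $e_j=u+hv$ with $0\le u<h$. Since $F$ is reduced, $e'=\sum_{i<j}e_i2^{a_i}+u2^{a_j}$. Therefore
\begin{equation*}
\gamma_m^{e'}\gamma_a^{e''}=\Big(\prod_{i<j}\gamma_{m+a_i}^{e_i}\Big)\,\gamma_{m+a_j}^u\gamma_a^v\,\Big(\prod_{i>j}\gamma_{a_i}^{e_i}\Big).
\end{equation*}
The remainder of $z^{e_j}$ is $z^u\gamma_a^v$, so the right side is $\bar p(\gamma_{m+a_j})$ for $p=F^{(j)}$.
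\end{IEEEproof}

\subsection{Regular Goppa Polynomials}

We first account for the support. Consider the polynomials $M$ with
\begin{equation}\label{eq:M}
\deg_{x_j}M<Q_j-(4\ell+3)D_j,\qquad 0\le j\le\ell.
\end{equation}
By \eqref{eq:par}, they form a space of dimension
\begin{equation*}
q\big(1-(4\ell+3)2^{-g}\big)^{\ell+1}>(1-\delta)q\ge|\F\setminus P|.
\end{equation*}
Hence some nonzero $M$ in this space has $\ev(M)$ supported on $P$. Fix such an $M$, independently of $G$.

Let $\Bs$ be the space of polynomials in $\F[x_1,\dots,x_\ell]$ with degree less than $D_i$ in each $x_i$. For $1\le j\le\ell$, let $\Bs_j$ consist of those that do not involve $x_j$. Let $\Bs_j^2$ be the span of the products of two elements of $\Bs_j$. For $\phi\in\Bs_j^2$, both $\phi^{(j)}$ and $\phi^{(0)}$ are constants in $\E$. These constants coincide when $j=1$.

Call $G$ \emph{regular} if $M^{(0)}(\gamma)\ne0$ and, for each $1\le j\le\ell$, the map $\phi\mapsto\phi^{(j)}$ takes $\Bs_j^2$ onto $\E$. This can be tested by Gaussian elimination. The count below is the same kind of divisor count that proves the Gilbert--Varshamov bound for Goppa codes.

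\begin{lemma}\label{lem:count}
At most $q^{t/2+2}$ monic irreducible polynomials of degree $t$ are not regular.
\end{lemma}
\begin{IEEEproof}
Fix $j$, and let $A\subseteq\E$ be the image of $\Bs_j$. Suppose that $\Bs_j^2$ does not map onto $\E$. Then a nonzero $\F$-linear form $\chi$ on $\E$ vanishes on all products of two elements of $A$. The bilinear form $\chi(uv)$ is nondegenerate because $\E$ is a field. Hence $\dim_\F A\le t/2$.

For $\phi\in\Bs_j$, substitute $x^{2^{m+a_i}}$ for $x_i$ when $i<j$, and $x^{2^{a_i}}$ for $x_i$ when $i>j$. The result $\hat\phi\in\F[x]$ has degree less than $q^2$, does not depend on $G$, and satisfies $\hat\phi(\gamma)=\phi^{(j)}$. Distinct monomials receive distinct exponents. So the polynomials $\hat\phi$ form a space of dimension
\begin{equation*}
\prod_{i\ne0,j}D_i=\frac{q}{2^{g\ell}Q_j}\ge\frac{q^{1-\varepsilon/2}}{2^{g\ell+1}}\ge t.
\end{equation*}
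Fix a subspace $W$ of dimension $t$. If $\dim A\le t/2$, then $G$ divides at least $q^{t/2}-1$ nonzero elements of $W$. Each nonzero element of $W$ has at most $q^2/t$ monic irreducible factors of degree $t$. The number of such $G$ is thus at most
\begin{equation*}
\frac{(q^t-1)q^2}{(q^{t/2}-1)t}\le\frac{2q^{t/2+2}}{t}.
\end{equation*}

Finally, $M^{(0)}(\gamma)=0$ means that $G$ divides $M(x^{2^{a_0}},\dots,x^{2^{a_\ell}})$. This polynomial is nonzero and has degree less than $q$, because $M$ is reduced. It excludes at most $q/t$ further choices of $G$. The total is at most $(2\ell q^{t/2+2}+q)/t\le q^{t/2+2}$, since $t\ge2\ell+1$.
\end{IEEEproof}

\subsection{The Masks}

We now cancel all but the first $g$ conjugate syndromes. The remaining ones combine into a linearized polynomial, that is, a polynomial of the form $\sum_ic_iX^{2^i}$.

\begin{lemma}\label{lem:mask}
Let $G$ be regular. There are a nonzero linearized polynomial $\Lambda\in\E[X]$ of degree at most $2^g$ and an $\F_2$-linear map $R_0:\E\to\F_2^P$ such that
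\begin{equation*}
HR_0(\omega)=\Lambda(\omega)\qquad\text{for all }\omega\in\E.
\end{equation*}
The map $R_0$ costs $O(n\log n)$ operations.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a polynomial vanishing on the lines $1,\dots,\ell$.} For $1\le j\le\ell$, choose $\phi_j\in\Bs_j^2$ with $\phi_j^{(j)}=\gamma_m$. Also choose $\phi_0\in\Bs_1^2$ with $\phi_0^{(0)}=\gamma$. Put $K_j=x_0+\phi_j$ for $0\le j\le\ell$.

On each line with $j\ge1$ we have $x_0=\gamma_m$, so $K_j^{(j)}=0$. On line $0$, every $K_j^{(0)}$ is monic of degree one, and $K_0^{(0)}=z+\gamma$. Let $\nu\le\ell$ be the multiplicity of $\gamma$ as a root of $K_1^{(0)}\cdots K_\ell^{(0)}$. Define
\begin{equation*}
K=K_0^{\ell-\nu}K_1\cdots K_\ell,\qquad p=(MK)^{(0)}.
\end{equation*}
Then $K^{(j)}=0$ for all $j\ge1$. Since $K$ has at most $2\ell$ factors, $\deg_{x_j}K\le4\ell D_j$ for all $j\ge0$.

As $M^{(0)}(\gamma)\ne0$, the polynomial $p$ vanishes at $\gamma$ to order exactly $\ell=2^b-1$. Its remainder modulo $z^{2^b}+\gamma_b=(z+\gamma)^{2^b}$ is therefore $c(z+\gamma)^\ell$ with $c\ne0$. Position $b$ lies in block $0$, and $\gamma_m\ne\gamma$. Hence
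\begin{equation}\label{eq:nz}
\lambda_b(p)\ne0.
\end{equation}

\emph{Step 2: splitting the input.} Write $\omega=\sum_{i<t}\omega_i\gamma^i$ with $\omega_i\in\F$. Then
\begin{equation}\label{eq:om}
\omega^{2^g}=\sum_{i<t}\omega_i^{2^g}\gamma^{i2^g}.
\end{equation}
Each exponent $i2^g$ is less than $q$. It has a unique expansion
\begin{equation*}
i2^g=\sum_{j=1}^{\ell}(e_j+D_jk_j)2^{a_j},\qquad 0\le e_j<D_j,\quad 0\le k_j<2^g.
\end{equation*}
For each $\mathbf k=(k_1,\dots,k_\ell)$, let $\tau_{\mathbf k}\in\Bs$ be the sum of the terms $\omega_i^{2^g}\prod_jx_j^{e_j}$ over the indices $i$ with this value of $\mathbf k$. By regularity, we can choose $\psi_{\mathbf k}\in\Bs_1^2$, independently of $\omega$, such that
\begin{equation*}
\psi_{\mathbf k}^{(0)}=\prod_{j=1}^{\ell}\gamma_{a_j}^{D_jk_j}.
\end{equation*}
Put $\tau=\sum_{\mathbf k}\psi_{\mathbf k}\tau_{\mathbf k}$. By \eqref{eq:om}, $\tau^{(0)}=\omega^{2^g}$. Moreover, $\deg_{x_j}\tau\le3D_j$ for all $j$.

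\emph{Step 3: the map $R_0$.} Precompute the masks $\mathbf w_{\mathbf k}=\ev(MK\psi_{\mathbf k})$, which are supported on $P$. Define
\begin{equation}\label{eq:R0}
\mathbf v=\sum_{\mathbf k}\mathbf w_{\mathbf k}\ev(\tau_{\mathbf k})=\ev(MK\tau),\qquad R_0(\omega)=\Tr(\mathbf v).
\end{equation}
This map is $\F_2$-linear. By \eqref{eq:M} and the degree bounds on $K$ and $\tau$, the product $MK\tau$ is reduced. Its restriction to line $0$ is $p\,\omega^{2^g}$, and its restriction to every other line is zero. Lemma~\ref{lem:line} gives $S_a(\mathbf v)=\lambda_a(p)\omega^{2^g}$ for $a<g$, and $S_a(\mathbf v)=0$ for $a\ge g$. By Lemma~\ref{lem:trace},
\begin{equation*}
HR_0(\omega)=\Lambda(\omega),\qquad\text{where }\ \Lambda(X)=\sum_{a=0}^{g-1}\lambda_a(p)^{2^{-a}}X^{2^{g-a}}.
\end{equation*}
This polynomial is nonzero by \eqref{eq:nz}.

There are $2^{g\ell}=O(1)$ values of $\mathbf k$. Each $\ev(\tau_{\mathbf k})$ is the evaluation of a univariate polynomial of degree less than $2^gt$, and it costs $O(n\log n)$ operations by (F1). The traces cost $O(nm)$ operations.
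\end{IEEEproof}

\subsection{The Linearized Equation}

It remains to solve $\Lambda(\omega)=s$. We use the doubling method for Frobenius sums of von zur Gathen and Shoup \cite{GS}.

\begin{lemma}\label{lem:solve}
Let $g$ be a constant, and let $\Lambda\in\E[X]$ be a nonzero linearized polynomial of degree at most $2^g$. There is an $\F_2$-linear map $\Theta:\E\to\E$ such that $\Lambda(\Theta(s))=s$ on an $\F_2$-subspace of codimension at most $g$. It costs $t^{1+o(1)}m^{O(1)}$ operations.
\end{lemma}
\begin{IEEEproof}
Let $\E'=GF(2^N)$ be the extension of $\E$ of constant degree $(2^g)!$. For each $s\in\E$, the polynomial $\Lambda(X)+s$ splits in $\E'$. Up to a constant, $\Lambda$ is a repeated square of the subspace polynomial of its roots. The usual recursion for subspace polynomials therefore gives
\begin{equation*}
\Lambda=c\,\Lambda_1\circ\dots\circ\Lambda_d,\qquad \Lambda_i(X)=X^2+\beta_iX,
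\end{equation*}
with $d\le g$ and $\beta_i\in\E'$.

Put $z_0=s/c$, and solve $\Lambda_i(z_i)=z_{i-1}$ for $i=1,\dots,d$ in turn. Any choice of $z_i$ in an algebraic closure can be continued to a root $z_d$ of $\Lambda(X)+s$. This root lies in $\E'$, so $z_i=\Lambda_{i+1}\circ\dots\circ\Lambda_d(z_d)$ lies in $\E'$ as well. Thus every step is solvable in $\E'$.

If $\beta_i=0$, take $z_i=z_{i-1}^{2^{N-1}}$. Otherwise, put $z_i=\beta_iX$, where $X^2+X=w$ and $w=z_{i-1}/\beta_i^2$. Solvability implies that $w$ has absolute trace $0$. Fix $\xi\in\E'$ of absolute trace $1$, and define
\begin{equation*}
A_k=\sum_{0\le i<k}w^{2^i},\qquad B_k=\sum_{0\le j<k}\xi^{2^j},\qquad X_k=\sum_{0\le i<j<k}w^{2^i}\xi^{2^j}.
\end{equation*}
Then $X_N^2+X_N=w(1+\xi)+\xi w=w$, so we take $X=X_N$. The identities
\begin{equation*}
A_{k+l}=A_k+A_l^{2^k},\qquad X_{k+l}=X_k+X_l^{2^k}+A_kB_l^{2^k}
\end{equation*}
compute $X_N$ with $O(\log N)$ additions, multiplications, and Frobenius powers in $\E'$. The values $B_l^{2^k}$ are precomputed.

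In a fixed basis of $\E'$ over $\E$, each of these steps reduces to $O(1)$ such steps in $\E$. Raising $f(\gamma)\in\E$ to the power $2^k$ takes at most $mt$ squarings of coefficients and one composition with the precomputed polynomial $x^{2^k}\bmod G$. The cost bound follows from (F3).

The resulting $z_d$ is $\F_2$-linear in $s$ and satisfies $\Lambda(z_d)=s$. The linear map $s\mapsto z_d^{q^t}+z_d$ takes values in the root space of $\Lambda$, which has dimension at most $g$. So $z_d\in\E$ on a subspace of codimension at most $g$. Define $\Theta(s)$ as the image of $z_d$ under a fixed $\E$-linear projection of $\E'$ onto $\E$.
\end{IEEEproof}

\subsection{The Complexity}

\begin{theorem}\label{thm:goppa}
Fix $0<\varepsilon<1$ and $0<\delta\le1/2$. Let $|\Ls|=n\ge2\delta q$ be sufficiently large, and let $2\le t\le n^{1-\varepsilon}$. For all but at most $q^{t/2+2}$ monic irreducible polynomials $G$ of degree $t$, the code $\Gamma(\Ls,G)$ has an encoder that, after precomputation, takes $O(n\log t)$ operations. There are no exceptional polynomials when $t\le n^{1/3}$. The inverse of the encoder satisfies the same bound, and all but at most $\delta q+O(1)$ message bits appear unchanged in the codeword. The implied constants depend only on $\varepsilon$ and $\delta$.
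\end{theorem}
\begin{IEEEproof}
The map $H$ costs $O(n\log t)$ operations. If $t\le n^{1/3}$, place the message on an information set and compute its syndrome. The parity bits then follow from a stored binary matrix of size at most $mt\times mt$, in $O(n)$ further operations.

Now let $t>n^{1/3}$, so that $\log n=O(\log t)$. By Lemma~\ref{lem:count}, we may assume that $G$ is regular. Put $R=R_0\Theta$, with the maps of Lemmas~\ref{lem:mask} and~\ref{lem:solve}. Then $\rank(HR+I)\le g$. The map $R$ costs $O(n\log n)$ operations, because $t^{1+o(1)}m^{O(1)}=O(n)$. Finally, $|\Ls\setminus P|\ge\delta q-1\ge mt+g$. Lemma~\ref{lem:enc} with $d=g$ completes the proof.
\end{IEEEproof}

There are at least $q^t/(2t)$ monic irreducible polynomials of degree $t$. The exceptional fraction is therefore at most $2tq^{2-t/2}$.

\section{Arbitrary Alternant Codes}\label{sec:all}

This section makes no assumption on the support, the multipliers, or the rate. In particular, it covers the exceptional codes above. The following lemma is essentially contained in \cite{E06,E07}. We give a proof in the form needed here.

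\begin{lemma}\label{lem:kry}
Let $B$ be a nonsingular binary $\rho\times\rho$ matrix, $\rho\ge2$, that can be applied to a vector in $\mu\ge\rho$ bit operations. After precomputation, $B^{-1}$ can be applied in $\mu\sqrt\rho\,\log^{O(1)}\rho$ bit operations.
\end{lemma}
\begin{IEEEproof}
Let $s=\lceil\sqrt\rho\rceil$. Pad $B$ with an identity block to order $s^2$, and permute its columns so that all leading principal minors are nonzero. Put
\begin{equation*}
U=(I_s,\dots,I_s)^T,\qquad D=\operatorname{diag}(d_1I_s,\dots,d_sI_s),\qquad A=DBD.
\end{equation*}
Let $K=(U,AU,\dots,A^{s-1}U)$, and let $K'$ have block rows $U^TA^i$ for $0\le i<s$.

We claim that $\det K$ is a nonzero polynomial in the $d_i$. Use induction on the number of diagonal blocks, with the block size fixed. One block gives $K=I_s$. In general, setting the last $d_i$ to zero makes the last block row of $K$ equal to $(I_s,0,\dots,0)$. The complementary submatrix is $A_0K_0$, where $A_0$ and $K_0$ are defined with one block fewer. Both determinants are nonzero, which proves the claim. The same argument applies to $K'$.

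These determinants have degree $O(s^3)$. So random nonzero values of the $d_i$ in an extension of $\F_2$ of degree $O(\log s)$ make $K$ and $K'$ nonsingular with probability at least $1/2$. Fix such values. Then
\begin{equation*}
B^{-1}=DK(K'AK)^{-1}K'D.
\end{equation*}
Each of $K$ and $K'$ can be applied with $s$ applications of $A$ and $O(s^3)$ additions.

The matrix $K'AK$ is block Hankel. Reversing its block columns gives a block Toeplitz matrix $W$. If $Z$ is the block down-shift, then $W-ZWZ^T$ has rank at most $2s$. The matrix $W^{-1}-Z^TW^{-1}Z$ has the same rank \cite{KKM}, since these are the two Schur complements of $\left(\begin{smallmatrix}W&Z\\Z^T&W^{-1}\end{smallmatrix}\right)$. Write it as $XY^T$, where $X$ and $Y$ have $2s$ columns. Telescoping gives
\begin{equation*}
W^{-1}=\sum_{i=0}^{s-1}(Z^T)^iXY^TZ^i.
\end{equation*}
Applying this sum consists of two block convolutions. These take $O(s^2)$ products of polynomials of degree less than $s$, at a total cost of $s^3\log^{O(1)}s$ bit operations.
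\end{IEEEproof}

\begin{theorem}\label{thm:all}
Every binary $(n,k)$ alternant code defined by $GF(2^m)$ has a systematic encoder that, after precomputation, takes $\big(n+(n-k)^{3/2}\big)m^{O(1)}$ bit operations.
\end{theorem}
\begin{IEEEproof}
The binary matrix of $H$ has rank $\rho=n-k$. Any $r$ of its columns are independent, so $\rho\ge r$. Choose a nonsingular $\rho\times\rho$ submatrix $B$, and place the message on the remaining columns. The parity bits are $B^{-1}$ times the syndrome bits in the rows of $B$. By (F2) and $\log n\le m$, the syndrome costs $nm^{O(1)}$ bit operations, and applying $B$ costs $\rho m^{O(1)}$. Now apply Lemma~\ref{lem:kry}; the case $\rho=1$ is trivial.
\end{IEEEproof}

Table~\ref{tab} compares the methods.

\begin{table}[ht]
\caption{Encoding cost on a dense support for $r=n^\theta$ or $t=n^\theta$ with $0<\theta<1$ fixed, omitting logarithmic factors}\label{tab}
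\centering
\begin{tabular}{|l|c|c|c|}
\hline
Encoding method&Cost&Codes covered&Systematic\\\hline
Generator matrix&$n^{1+\theta}$&all&yes\\\hline
FFT syndrome and dense inverse&$n+n^{2\theta}$&all&yes\\\hline
Theorem~\ref{thm:all}&$n+n^{3\theta/2}$&all&yes\\\hline
Theorems~\ref{thm:alt} and~\ref{thm:goppa}&$n$&almost all&partly\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

We have shown that, on any dense support and after precomputation, almost all irreducible Goppa codes of degree $t\le n^{1-\varepsilon}$ can be encoded in $O(n\log t)$ operations. This matches the decoding bound of \cite{THPC} in that range. For almost all alternant codes on a dense support, the cost remains $n^{1+o(1)}$ as long as $r\le n/(\log n)^{\omega(1)}$.

The main open issue is whether the exponent $3/2$ can be lowered for binary Goppa codes whose rate is bounded away from one. It is also open whether the exceptional polynomials can be removed from Theorem~\ref{thm:goppa}, and whether its encoder can be made fully systematic.

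\begin{thebibliography}{99}
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{McBits} D. J. Bernstein, T. Chou, and P. Schwabe, ``McBits: Fast constant-time code-based cryptography,'' in \emph{Proc. CHES}, 2013.
\bibitem{THPC} N. Tang, Y. S. Han, D. Pei, and C. Chen, ``A fast decoding algorithm for generalized Reed-Solomon codes and alternant codes,'' arXiv:2502.02356, 2025.
\bibitem{BCGO} T. P. Berger, P.-L. Cayrel, P. Gaborit, and A. Otmani, ``Reducing key length of the McEliece cryptosystem,'' in \emph{Proc. AFRICACRYPT}, 2009.
\bibitem{MB} R. Misoczki and P. S. L. M. Barreto, ``Compact McEliece keys from Goppa codes,'' in \emph{Proc. SAC}, 2009.
\bibitem{E06} W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, ``Solving sparse rational linear systems,'' in \emph{Proc. ISSAC}, 2006.
\bibitem{E07} W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, ``Faster inversion and other black box matrix computations using efficient block projections,'' in \emph{Proc. ISSAC}, 2007.
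\bibitem{NRS} V. Neiger, J. Rosenkilde, and G. Solomatov, ``Generic bivariate multi-point evaluation, interpolation and modular composition with precomputation,'' in \emph{Proc. ISSAC}, 2020.
\bibitem{HL} J. van der Hoeven and G. Lecerf, ``Fast amortized multi-point evaluation,'' \emph{J. Complexity}, vol. 67, 2021.
\bibitem{LCH} S.-J. Lin, W.-H. Chung, and Y. S. Han, ``Novel polynomial basis and its application to Reed-Solomon erasure codes,'' in \emph{Proc. FOCS}, 2014.
\bibitem{LAHC} S.-J. Lin, T. Y. Al-Naffouri, Y. S. Han, and W.-H. Chung, ``Novel polynomial basis with fast Fourier transform and its application to Reed--Solomon erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 11, 2016.
\bibitem{BLS} A. Bostan, G. Lecerf, and \'E. Schost, ``Tellegen's principle into practice,'' in \emph{Proc. ISSAC}, 2003.
\bibitem{Umans} C. Umans, ``Fast polynomial factorization and modular composition in small characteristic,'' in \emph{Proc. STOC}, 2008.
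\bibitem{KU} K. S. Kedlaya and C. Umans, ``Fast polynomial factorization and modular composition,'' \emph{SIAM J. Comput.}, vol. 40, no. 6, 2011.
\bibitem{Del} P. Delsarte, ``On subfield subcodes of modified Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 5, 1975.
\bibitem{Lam} T. Y. Lam, \emph{Serre's Problem on Projective Modules}. Springer, 2006.
\bibitem{GS} J. von zur Gathen and V. Shoup, ``Computing Frobenius maps and factoring polynomials,'' \emph{Comput. Complexity}, vol. 2, 1992.
\bibitem{KKM} T. Kailath, S.-Y. Kung, and M. Morf, ``Displacement ranks of matrices and linear equations,'' \emph{J. Math. Anal. Appl.}, vol. 68, 1979.
\end{thebibliography}
\end{document}
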